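# REVISITING ONLINE GROUP TESTING: A FIXED-THRESHOLD PROOF OF GLOBAL FDR CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online group testing (OGT) filters the output of an object detector by running the Benjamini–Hochberg procedure on each frame at an adaptive level. Its main theorem bounds the false discovery rate at every time step under positive regression dependence (PRDS). Existing proofs of such bounds first convert PRDS to a second dependence condition, and then telescope a sum over the possible rejection counts. We remove both steps. Inverse transform sampling turns the rejection count into a nonincreasing function of one null *p*-value, and the error of such a rule is dominated by that of a fixed threshold. The proof is self-contained and keeps the original hypotheses. It also bounds the expected maximum of the false discovery proportion over time.

## 1 INTRODUCTION

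Multiple testing seeks to reject many hypotheses while keeping the expected fraction of wrong rejections small. Anonymous (2026) applies it to object detection through the OGT framework. Each detected box carries the null hypothesis that it is a true detection, and rejected boxes are discarded. The main result of that paper, its Theorem 9, states that PRDS *p*-values give a false discovery rate (FDR) of at most $\alpha$ after every frame.

This result belongs to a well-studied family. With one frame, it is the guarantee of Benjamini & Yekutieli (2001) for the Benjamini–Hochberg (BH) procedure. With one hypothesis per frame, it is the guarantee of Zrnic et al. (2021) for the LOND procedure with equal weights. The level rule comes from Zrnic et al. (2020), who assumed independent groups. Fisher (2021) and Fischer et al. (2024) analyze related rules under positive dependence across the whole stream.

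The difficulty in these results is the inequality

$$\mathbb{E}\left[\frac{\mathbb{1}\{X\le cL\}}{L}\right]\le c, \tag{1}$$

where $X$ is a null *p*-value and $L$ is a rejection count that depends on it (Blanchard & Roquain, 2008; Ramdas et al., 2019). Validity of $X$ gives (1) at once when $L$ is constant. Under PRDS, the shortest proof we know is the telescoping argument of Finner et al. (2009), as presented by Wang (2022). It must be preceded by a proof that conditioning on $X=x$ can be replaced by conditioning on $X\le x$. We therefore ask:

> *Can the PRDS case be reduced directly to the case of a constant rejection count?*

We show that it can. Blanchard & Roquain (2008, Lemma 3.2) prove (1) separately for $L=g(X)$ with $g$ nonincreasing. They note that this special case is particularly simple, and they use it for independent *p*-values. Our observation is that *under PRDS, the law of $(X,L)$ is a mixture of these special cases*. The mixture is the classical quantile representation of a stochastically monotone family (see Barlow & Proschan, 1975, Chapter 5). Both ingredients are thus known, and both are proved below. To our knowledge, they have not been combined to prove FDR control under PRDS. Our contributions are as follows:

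- We prove (1) from one equality in distribution and one pointwise inequality.
- We deduce the OGT theorem under its original hypotheses, with the maximum over time inside the expectation.
- We show that the same argument applies directly to the calibration *p*-values of OGT, without first proving that they are PRDS.

## 2 PRELIMINARIES

### 2.1 MULTIPLE TESTING IN GROUPS

Hypotheses arrive in $N$ groups. Group $t$ has *p*-values $p^t_1,\dots,p^t_{n_t}$, and $\mathcal H_{0,t}$ indexes its true nulls. As in the original proof, the group sizes and null sets are nonrandom. Empty groups reject nothing and are left out of all sums. We write $P\in[0,1]^m$ for the vector of all $m=\sum_t n_t$ *p*-values, and $a\vee b=\max(a,b)$.

**Definition 1** (Valid *p*-value). A random variable $X\in[0,1]$ is valid if $\mathbb P(X\le v)\le v$ for all $v\ge0$.

**Definition 2** (FDP & FDR (Benjamini & Hochberg, 1995)). Suppose group $t$ yields $R_t$ rejections, of which $V_t$ are true nulls. Put $C_0=0$ and $C_t=C_{t-1}+R_t$. The false discovery proportion and rate at time $\tau$ are

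$$\mathrm{FDP}_\tau=\frac{V_1+\dots+V_\tau}{C_\tau\vee1},\qquad \mathrm{FDR}_\tau=\mathbb E[\mathrm{FDP}_\tau].$$

**Definition 3** (PRDS (Benjamini & Yekutieli, 2001)). A set $D\subseteq[0,1]^m$ is increasing if raising coordinates of a point of $D$ keeps it in $D$. The vector $P$ is PRDS on the true nulls if $x\mapsto\mathbb P(P\in D\mid X=x)$ is nondecreasing for every null coordinate $X$ and every increasing Borel set $D$.

As usual, this means that some version is nondecreasing on a set of values that $X$ takes with probability one. We use only finitely many sets $D$, and $x$ always ranges over a common set of this kind.

## 3 METHODOLOGY

We first write the testing procedure as one recursion. We then describe the reduction to a fixed threshold and state the resulting guarantees.

### 3.1 THE PROCEDURE AS A RECURSION

**Definition 4** (Group-BH (Zrnic et al., 2020; Anonymous, 2026)). Given $\alpha\in(0,1)$, Group-BH runs BH on group $t$ at level $\alpha_t=\alpha(n_t+C_{t-1})/(n_tN)$. Explicitly, let $p^t_{(1)}\le\dots\le p^t_{(n_t)}$ be the ordered *p*-values, let $p^t_{(0)}=0$, and put $c_t=\alpha/(n_tN)$. The procedure rejects the $R_t$ smallest *p*-values, where

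$$R_t=\max\left\{r\in\{0,\dots,n_t\}:\ p^t_{(r)}\le c_t\Big(r+\frac{r}{n_t}\,C_{t-1}\Big)\right\}. \tag{2}$$

The threshold in (2) is the BH threshold $\alpha_t r/n_t$, multiplied out.

### 3.2 REDUCTION TO A FIXED THRESHOLD

To simulate a pair $(X,L)$, one can draw $X$, draw an independent uniform variable $U$, and take $L$ to be the $U$-quantile of its conditional law given $X$. Now draw $U$ first. This leaves the law of $X$ unchanged and makes $L$ a function $g(X)$. Positive dependence says precisely that $g$ is nonincreasing. For such a function there is a constant $k\ge1$ with

$$\frac{\mathbb 1\{x\le c\,g(x)\}}{g(x)}\le\frac{\mathbb 1\{x\le ck\}}{k}\qquad\text{for all }x. \tag{3}$$

At $x=X$, the right side has mean at most $c$ by validity. This gives a new proof of the following known inequality.

**Lemma 5** (Dependency control). *Let $X$ be a valid p-value and let $L$ take values in $\{1,\dots,m\}$. Suppose that $F(\ell\mid x)=\mathbb P(L\le\ell\mid X=x)$ is nondecreasing in $x$ for each $\ell$. Then (1) holds for every $c>0$.*

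Appendix A.1 gives the full proof.

### 3.3 THEORETICAL GUARANTEE FOR GROUP-BH

**Theorem 6** (Global FDR control). *Suppose that the null p-values are valid and that $P$ is PRDS on the true nulls. Then, for every $\tau\in\{1,\dots,N\}$, Group-BH satisfies*

$$\mathrm{FDR}_\tau\ \le\ \mathbb E\Big[\max_{s\le\tau}\mathrm{FDP}_s\Big]\ \le\ \frac{\alpha}{N}\sum_{t\le\tau}\frac{|\mathcal H_{0,t}|}{n_t}\ \le\ \alpha. \tag{4}$$

Appendix A.2 derives this from (2) and Lemma 5. The bound $\mathrm{FDR}_\tau\le\alpha$ is Theorem 9 of Anonymous (2026). The expected maximum is the SupFDR of Xu & Ramdas (2020), so the guarantee also holds at a time chosen from the data. We obtain this stronger form by dividing each false rejection by the count $C_t$ at its own time $t$. That choice is separate from our proof of Lemma 5 and would work in the earlier proofs as well.

### 3.4 APPLICATION TO CALIBRATION *p*-VALUES

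OGT compares test scores $T_1,\dots,T_m$ with calibration scores $Z_1,\dots,Z_n$ through

$$P_r=\frac{1+\#\{a:Z_a\le T_r\}}{n+1},\qquad r=1,\dots,m. \tag{5}$$

In the OGT model, the scores $Z_1,\dots,Z_n,T_i$ are exchangeable for each true detection $i$. This makes $P_i$ valid. Indeed, assign to each of the $n+1$ scores the number of these scores not exceeding it. At most $j$ of the counts are $\le j$, and $(n+1)P_i$ is the count of $T_i$, so $\mathbb P((n+1)P_i\le j)\le j/(n+1)$. Theorem 6 therefore covers OGT whenever its *p*-values are PRDS.

Anonymous (2026) verifies PRDS in a separate lemma, of the kind proved by Bates et al. (2023) and Marandon et al. (2024). Our argument can skip this step, because the unordered scores can play the role of $U$.

**Corollary 7** (Calibration *p*-values). *Suppose that, for each true null $i$, the scores $Z_1,\dots,Z_n,T_i$ are exchangeable conditionally on $(T_r)_{r\ne i}$. Then Group-BH applied to (5) satisfies (4). Ties are allowed.*

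See Appendix A.3 for the proof. Conditioning on the unordered scores is a standard device in conformal inference (Marandon et al., 2024; Angelopoulos et al., 2024), and Choi (2026) uses it for BH with tied scores. Appendix B.2 shows that some assumption on the joint law of the test scores is needed for PRDS.

## 4 COMPARISON WITH EXISTING PROOFS

**Baselines.** We compare complete proofs that start from Definition 3. An argument that quotes (1) is counted together with a proof of (1). The first baseline is Appendix B.2 of Anonymous (2026). The second is the shortest route we can assemble from the literature, which has two stages.

The first stage shows that $G(\ell\mid x)=\mathbb P(L\le\ell\mid X\le x)$ is nondecreasing in $x$. For $x<x'$, one writes $G(\ell\mid x')$ as a mixture of the averages of $F(\ell\mid\cdot)$ over $[0,x]$ and $(x,x']$, and compares them (Blanchard & Roquain, 2008, Proposition 3.6). The second stage (Finner et al., 2009; Wang, 2022) is

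$$\begin{aligned}
\mathbb E\left[\frac{\mathbb 1\{X\le cL\}}{L}\right]
&=\sum_\ell\frac{\mathbb P(X\le c\ell)}{\ell}\,\big[G(\ell\mid c\ell)-G(\ell-1\mid c\ell)\big]\\
&\le c\sum_\ell\big[G(\ell\mid c\ell)-G(\ell-1\mid c\ell)\big]\\
&\le c\sum_\ell\big[G(\ell\mid c\ell)-G(\ell-1\mid c(\ell-1))\big]\le c.
\end{aligned}$$

Conditioning events of probability zero need a separate convention here. They can occur in OGT, since the *p*-values (5) are never below $1/(n+1)$.

Table 1: Steps used to prove (1) from Definition 3.

| Step | Anonymous (2026) | Shortest earlier route | This paper |
|---|---|---|---|
| Convert $X=x$ to $X\le x$ | used without proof | yes | no |
| Split over the values of $L$ | yes | yes | no |
| Shift the conditioning event in each term | yes | yes | no |
| Telescope | yes | yes | no |
| Sample by inverse transform | no | no | yes |
| Compare pointwise with one threshold | no | no | yes |

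**Analysis.** Table 1 shows that four steps are replaced by two. The replacement has two further advantages. 1) The pointwise comparison is all that the independent case requires, so positive dependence costs only one equality in distribution. 2) PRDS is used exactly as defined, with no second dependence condition and no boundary terms. If conditioning on $X\le x$ is instead taken as the definition of PRDS, the baseline no longer needs its first stage. Appendix B.1 shows that the quantile argument also handles that weaker hypothesis without telescoping.

## 5 CONCLUSION

Under PRDS, the joint law of a null *p*-value and a monotone rejection count is a mixture of deterministic monotone rules. Each rule is dominated by a fixed threshold. These two facts prove the global FDR guarantee of OGT and, with one group, the theorem of Benjamini & Yekutieli (2001).

## AI USE STATEMENT

An AI system developed the arguments and wrote this paper. The proofs have not been formally verified.

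## REPRODUCIBILITY STATEMENT

No data or computations are involved. Appendices A.1 and A.2 contain the whole proof of the main theorem and invoke no result from the multiple testing literature.

## REFERENCES

Anastasios N. Angelopoulos, Rina Foygel Barber, and Stephen Bates. Theoretical foundations of conformal prediction. *arXiv:2411.11824*, 2024.

Anonymous. Rethinking object detection: A unified framework for detection refinement. Under review at ICLR 2027, 2026.

Richard E. Barlow and Frank Proschan. *Statistical Theory of Reliability and Life Testing: Probability Models*. Holt, Rinehart and Winston, 1975.

Stephen Bates, Emmanuel Candès, Lihua Lei, Yaniv Romano, and Matteo Sesia. Testing for outliers with conformal p-values. *Annals of Statistics*, 51(1):149–178, 2023.

Yoav Benjamini and Yosef Hochberg. Controlling the false discovery rate: A practical and powerful approach to multiple testing. *Journal of the Royal Statistical Society, Series B*, 57(1):289–300, 1995.

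Yoav Benjamini and Daniel Yekutieli. The control of the false discovery rate in multiple testing under dependency. *Annals of Statistics*, 29(4):1165–1188, 2001.

Gilles Blanchard and Etienne Roquain. Two simple sufficient conditions for FDR control. *Electronic Journal of Statistics*, 2:963–992, 2008.

Seungjin Choi. Conformal selection under prevalence shift: FDR bounds and finite calibration. *arXiv:2606.22336*, 2026.

Helmut Finner, Thorsten Dickhaus, and Markus Roters. On the false discovery rate and an asymptotically optimal rejection curve. *Annals of Statistics*, 37(2):596–618, 2009.

Lasse Fischer, Ziyu Xu, and Aaditya Ramdas. An online generalization of the (e-)Benjamini-Hochberg procedure. *arXiv:2407.20683*, 2024.

Aaron Fisher. Online control of the false discovery rate under "decision deadlines". *arXiv:2110.01583*, 2021.

Ariane Marandon, Lihua Lei, David Mary, and Etienne Roquain. Adaptive novelty detection with false discovery rate guarantee. *Annals of Statistics*, 52(1):157–183, 2024.

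Aaditya Ramdas, Rina Foygel Barber, Martin J. Wainwright, and Michael I. Jordan. A unified treatment of multiple testing with prior knowledge using the p-filter. *Annals of Statistics*, 47(5):2790–2821, 2019.

Ruodu Wang. Elementary proofs of several results on false discovery rate. *arXiv:2201.09350*, 2022.

Ziyu Xu and Aaditya Ramdas. Dynamic algorithms for online multiple testing. *arXiv:2010.13953*, 2020.

Tijana Zrnic, Daniel Jiang, Aaditya Ramdas, and Michael I. Jordan. The power of batching in multiple hypothesis testing. In *AISTATS*, pp. 3806–3815, 2020.

Tijana Zrnic, Aaditya Ramdas, and Michael I. Jordan. Asynchronous online testing of multiple hypotheses. *Journal of Machine Learning Research*, 22(33), 2021.

## A PROOFS OF THE MAIN RESULTS

### A.1 PROOF OF LEMMA 5 (DEPENDENCY CONTROL)

*Proof.* For $u\in(0,1)$, let

$$g_u(x)=\min\{\ell: F(\ell\mid x)\ge u\}.$$

This is nonincreasing in $x$, because $F(\ell\mid x)$ is nondecreasing in $x$. Let $U$ be uniform on $(0,1)$ and independent of $X$. Since $g_U(x)\le\ell$ exactly when $U\le F(\ell\mid x)$, the pair $(X,g_U(X))$ has the law of $(X,L)$. Conditioning on $U$, we may therefore assume that $L=g(X)$ for a fixed nonincreasing $g$.

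Let $A=\{x:x\le c\,g(x)\}$. If $A$ is empty, the expectation is zero. Otherwise, let $k=g(z)$, with $z\in A$, be the least value of $g$ on $A$. Every $x\in A$ satisfies $x\le ck$: either $x\le z\le ck$, or $x>z$ and $x\le c\,g(x)\le c\,g(z)=ck$. As $g\ge k$ on $A$, inequality (3) follows, and

$$\mathbb E\left[\frac{\mathbb 1\{X\le c\,g(X)\}}{g(X)}\right]\le\frac{\mathbb P(X\le ck)}{k}\le c.\qquad\square$$

### A.2 PROOF OF THEOREM 6 (GLOBAL FDR CONTROL)

*Proof.* Put $L_t=C_t\vee1$. By (2) and $R_t\le n_t$, each *p*-value rejected in group $t$ is at most $c_t(R_t+C_{t-1})\le c_tL_t$. Since $L_t\le L_s$ for $t\le s$,

$$\max_{s\le\tau}\mathrm{FDP}_s\ \le\ \sum_{t\le\tau}\frac{V_t}{L_t}\ \le\ \sum_{t\le\tau}\ \sum_{i\in\mathcal H_{0,t}}\frac{\mathbb 1\{p^t_i\le c_tL_t\}}{L_t}. \tag{6}$$

In (2), raising the *p*-values or lowering $C_{t-1}$ cannot raise $R_t$. By induction, $C_t=C_{t-1}+R_t$ is a nonincreasing function of $P$, so each set $\{L_t\le\ell\}$ is increasing. By PRDS, Lemma 5 applies to $(p^t_i,L_t)$ for every $i\in\mathcal H_{0,t}$. Each term on the right of (6) thus has mean at most $c_t=\alpha/(n_tN)$, and summing gives (4). $\square$

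### A.3 PROOF OF COROLLARY 7 (CALIBRATION *p*-VALUES)

*Proof.* Fix a true null $i$, lying in group $t$. Let $W$ consist of the multiset $\{Z_1,\dots,Z_n,T_i\}$ and the scores $(T_r)_{r\ne i}$. Let $K_r$ count the elements of the multiset that are at most $T_r$. For $r\neq i$, this count is determined by $W$, while $K_i=(n+1)P_i$. Since $T_i$ belongs to the multiset, $T_i>T_r$ holds exactly when $K_i>K_r$. Hence

$$(n+1)P_r=K_r+\mathbb 1\{T_i>T_r\}=K_r+\mathbb 1\{(n+1)P_i>K_r\},\qquad r\ne i. \tag{7}$$

Given $W$, the vector $P$ is therefore a nondecreasing function of $P_i$, and $L_t$ is a nonincreasing function of $P_i$. The $n+1$ scores remain exchangeable given $W$, so $P_i$ is conditionally valid by Section 3.4. Lemma 5, applied conditionally on $W$, bounds the mean of the corresponding term in (6) by $c_t$. Summing gives (4). $\square$

## B SUPPLEMENTARY RESULTS

Neither result below is needed for Theorem 6.

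### B.1 THE LOWER-TAIL FORM OF PRDS

Lemma 5, and hence Theorem 6, remains true when the dependence hypothesis conditions on $X\le x$ instead of $X=x$. Define $g_u$ as in Appendix A.1, using $G(\ell\mid x)=\mathbb P(L\le\ell\mid X\le x)$ in place of $F$. Summing over those $\ell$ with $\mathbb P(X\le c\ell)>0$, validity gives

$$\mathbb E\left[\frac{\mathbb 1\{X\le cL\}}{L}\right]\le c\sum_\ell\mathbb P(L=\ell\mid X\le c\ell)=c\ \mathbb E\big[\#\{\ell:g_U(c\ell)=\ell\}\big]\le c.$$

The last step holds because a nonincreasing map has at most one fixed point.

### B.2 WHEN CALIBRATION *p*-VALUES ARE PRDS

In the setting of Corollary 7, suppose that there are almost surely no ties. Given $W$, the *p*-value $P_i$ is then uniform on $\{1/(n+1),\dots,1\}$, so it is independent of $W$. By (7), $P=h(P_i,W)$ with $h$ nondecreasing in its first argument. For increasing $D$, the probability $\mathbb P(P\in D\mid P_i=x)=\mathbb P(h(x,W)\in D)$ is therefore nondecreasing in $x$. This is the conclusion of Lemma 7 of Anonymous (2026).

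Independence between the calibration set and the test set does not suffice for this conclusion. Let $Z_1,Z_2,T_1$ be independent and uniform on $(0,1)$, and let $T_2=1-T_1$. Both test scores have the null distribution, yet

$$\mathbb P(P_2=1\mid P_1=1)=\frac{\mathbb E[\min(T_1,1-T_1)^2]}{1/3}=\frac14<\frac13=\mathbb P(P_2=1).$$

Since $1$ is the largest value of $P_1$, PRDS fails. That lemma thus needs a condition on the dependence among test scores, such as the one in Corollary 7. The original Theorem 9 and our Theorem 6 assume PRDS and are unaffected.
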